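# Quantified Parametric LTL on Turn-Based Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parametric LTL (pLTL), the formula $\Diamond_{\le x}\varphi$ requires $\varphi$ within $x$ steps. We let the bound depend on the path: for $\varphi$ in the monotone fragment pLTL$_\Diamond$, a path satisfies $\exists x.\varphi$ if it satisfies $\varphi$ for some value of $x$. We study Boolean combinations of such formulas on finite turn-based stochastic games. For one quantified formula, and more generally for every $\omega B$- or $\omega S$-regular objective, the value is rational and computable. On Markov decision processes the same holds for all Boolean combinations. In contrast, two-player games are undecidable for one fixed implication $(\exists x.\varphi)\to(\exists x.\psi)$, even without randomness. This refutes Bojańczyk's conjecture that weak MSO+U with path quantifiers remains decidable when the recurrence quantifier is added.

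## 1 Introduction

Solving a stochastic game for a temporal formula means computing the probability of satisfaction that one player can guarantee against the other. Markov decision processes (MDPs) and Markov chains are the cases with one player and with none. Parametric LTL, due to Alur *et al.* [1], adds deadlines whose values are left open. Chakraborty and Katoen [9] asked for which deadlines a Markov chain meets a probability threshold. They proved this undecidable in general and solved the qualitative problem for the monotone fragment pLTL$_\Diamond$. They proposed richer logics and stochastic games as the next steps.

This paper considers deadlines that are chosen *per path*. On a Markov chain, the probability of $\exists x.\varphi$ is the supremum of the probabilities obtained with fixed deadlines. It therefore exceeds $p$ exactly when the valuation set $V_{>p}(\varphi)$ of [9] is non-empty. Quantified formulas can also be combined. For instance,
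$$(\exists x.\varphi)\to(\exists x.\psi)$$
can say that if the environment keeps some deadline, then so does the system.

We obtain three results, all for finite turn-based arenas.

- Games with such an implication as objective are undecidable. The formulas $\varphi,\psi\in$ pLTL$_\Diamond$ can be fixed, and no random vertices are needed (Theorem 1).
- For one quantified formula or its negation, the value of a stochastic game is rational and computable. This extends to all $\omega B$- and $\omega S$-regular objectives (Theorem 2).
- On MDPs, the value is rational and computable for all Boolean combinations of these objectives (Theorem 2).

It follows that a Boolean connective applied to quantified formulas gives solvable games if and only if it is monotone or antitone (Theorem 3).

The undecidability proofs in [1,9] use one parameter as both an upper and a lower bound, and so measure exact distances. Our formulas cannot do this: they only test whether a sequence of delays tends to infinity. We show that an opponent can use such tests to force a player to repeat an arbitrarily long word exactly.

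*Related work.* Non-stochastic games with one valuation for all plays were solved by Kupferman *et al.* [18] and Zimmermann [22]. Bounds that depend on the play occur in finitary objectives, solved for stochastic games by Chatterjee *et al.* [10], and in games with costs [14].

The closest work is by Bojańczyk [3], who solved non-stochastic games for weak MSO with the unbounding quantifier (WMSO+U). He did so by proving that this logic, extended with path quantifiers, is decidable on infinite trees. WMSO+U cannot express $\exists x.\Box\Diamond(a\wedge\Diamond_{\le x}b)$, for topological reasons (cf. [2, Sect. 5]). The paper [3] ends with two conjectures. The first is that the tree logic remains decidable with the recurrence quantifier $\mathsf R$ of [7]. The second is that one can decide satisfiability of "every path is in $L$" for the $\omega B$- and $\omega S$-regular languages $L$ of [5]. We refute the first and, by methods different from those suggested there, confirm the second. We know of no earlier answer to either.

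Extracting exact information from asymptotic conditions is also the idea behind the undecidability of MSO+U [6]. That proof quantifies over infinite sets, whereas our objectives have decidable satisfiability on words [5].

Our positive results combine several known tools: stabilisation [13,17], factorisation forests [21], the replacement of boundedness by a regular condition and finite memory [4], a gadget for random vertices [11,12], and value classes [10,15].

*Organization of the paper.* Section 2 fixes notation. Section 3 proves undecidability. Section 4 develops a qualitative algorithm, from which Section 5 computes values. Section 6 concludes. One algebraic proof is in the appendix.

## 2 Preliminaries

*Parametric LTL.* The formulas of pLTL$_\Diamond$ are given by
$$\varphi::=a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi\mid\Diamond_{\le x}\varphi,$$
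where the binary $\mathsf R$ is release. The operators $\Diamond$ and $\Box$ are derived as usual. Let $\varphi[n]$ be the LTL formula obtained by setting $x=n$. Then $\varphi[n]$ implies $\varphi[n+1]$.

A word satisfies $\exists x.\varphi$ if it satisfies $\varphi[n]$ for some $n$. By monotonicity, several existentially quantified variables can be replaced by one, and $\exists x$ distributes over both $\wedge$ and $\vee$. Thus a positive Boolean combination of quantified formulas is again a quantified formula.

*Stochastic games.* An *arena* is a finite vertex-labelled graph without dead ends. Each vertex belongs to Max, belongs to Min, or is random. A random vertex has positive rational probabilities on its edges. An *MDP* is an arena in which Min has no choices. Strategies may use the history and may randomise.

For a Borel objective $W$ of Max, the value at $v$ is
$$\operatorname{val}(v)=\sup_\sigma\inf_\tau\Pr\nolimits_v^{\sigma,\tau}(W)=\inf_\tau\sup_\sigma\Pr\nolimits_v^{\sigma,\tau}(W).$$
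The equality holds by [19,20]. Without random vertices, Borel determinacy gives one player a strategy that wins every play, so the value is $0$ or $1$.

*Counter automata.* A *B-automaton* is a nondeterministic automaton on infinite words with finitely many counters. A transition leaves each counter unchanged, increments it or resets it, and may be *flagged*. A run is accepting if it has infinitely many flags and all counters are bounded.

The languages of B-automata are effectively closed under union and intersection. They include the $\omega B$-regular languages of [5], since the requirement there that counters be reset infinitely often is a Büchi condition. The $\omega S$-regular languages are effectively the complements of the $\omega B$-regular ones [5].

**Proposition 1.** *For $\varphi\in$ pLTL$_\Diamond$, one can construct a B-automaton for $\exists x.\varphi$.*

*Proof.* Use the one-sided LTL tableau, which guesses subformulas at each position and verifies that the guessed ones hold. Treat $\Diamond_{\le x}$ as $\Diamond$. For each subformula $\Diamond_{\le x}\chi$, add a counter that is incremented when this subformula is guessed and $\chi$ is not, and is reset otherwise.

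If an accepting run keeps the counters at most $n$, then by induction all guessed formulas hold for $x=n$. Conversely, if $\varphi[n]$ holds, guessing the subformulas that are true for $x=n$ gives such a run. ∎

## 3 Parametric Implications

**Theorem 1.** *There are fixed formulas $\varphi,\psi\in$ pLTL$_\Diamond$ for which it is undecidable, given an arena without random vertices and an initial vertex, whether Max wins the objective $(\exists x.\varphi)\to(\exists x.\psi)$.*

We reduce from the infinite Post correspondence problem. An instance consists of two morphisms $g_1,g_2:\Gamma^*\to\Delta^*$. Two words are *comparable* if one is a prefix of the other. A *solution* is a word $w_0w_1\cdots\in\Gamma^\omega$ such that $g_1(u)$ and $g_2(u)$ are comparable for all its prefixes $u$. The existence of a solution is undecidable for a fixed alphabet $\Gamma$ of nine letters [16].

*Readings.* A *reading* is a finite sequence of pairs $(h,\gamma)$, where $h\in\{1,2\}$ is a *head* and $\gamma\in\Gamma$. Let $u_h$ be the word of letters paired with $h$, and let $D$ be the greatest length of an image of a letter. The reading is *bad* if $g_1(u_1)$ and $g_2(u_2)$ are incomparable, and their lengths have differed by at most $D$ throughout. A finite automaton recognises bad readings by storing the overhang.

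If both heads read prefixes of one solution, the reading is not bad.

If there is no solution, König's lemma gives an $N$ such that $g_1(u)$ and $g_2(u)$ are incomparable for all $u\in\Gamma^N$. Let both heads read such a $u$, always advancing a head whose image is shortest. While the images are comparable, this head has not finished $u$. The process therefore ends in a bad reading. Call its sequence of heads the *schedule* of $u$.

*The arena.* A player *plays the number* $k\ge1$ by spending $k$ steps at a vertex of his own with a self-loop. A play is divided into *rounds*, and a round into *cells*. A cell is produced as follows.

1. Min selects a head.
2. Max selects a letter and plays a number. These are the *letter* and the *number* of the cell.
3. Min may *challenge* the cell and may *observe* it. He may also make a *claim*, by selecting a bit and playing a number.
4. Min decides whether the round ends.

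The *index* of a cell is the number of earlier cells with the same head in its round. At index $0$, Max must play the number $1$. The play moves to a sink as soon as the reading of the current round is bad. The arena is finite: between cells it stores the state of the automaton for bad readings and, for each head, the parity of the next index and whether that index is $0$.

Two cells with the same head and round, and with indices $i$ and $i+1$, form a *gap of index $i$*. Their numbers are its *low* and its *high*, respectively. Its *parity* is $i\bmod2$, and its *letter* is that of the lower cell. A gap is challenged or observed if its upper cell is.

*The objective.* A sequence of numbers *recurs* if some number appears in it infinitely often. So a sequence that does not recur is finite or tends to infinity. We use the following properties of plays.

| Property | Meaning |
|---|---|
| $\mathsf{Fail}$ | The sink is reached, or Max stays in a loop forever. |
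| $\mathsf{HiC}$ | The highs of challenged gaps recur. |
| $\mathsf{HiO}$ | The highs of observed gaps recur. |
| $\mathsf{LoC}_b$ | The lows of challenged gaps of parity $b$ recur. |
| $\mathsf{LoO}_{b,\gamma}$ | The lows of observed gaps of parity $b$ and letter $\gamma$ recur. |
| $\mathsf{Claim}_b$ | The numbers of claims with bit $b$ recur. |

The objective of Max is $A\to B$, where
$$
\begin{aligned}
A&=\mathsf{Fail}\vee\mathsf{HiC}\vee\bigvee_{(b,\gamma)\ne(b',\gamma')}(\mathsf{LoO}_{b,\gamma}\wedge\mathsf{LoO}_{b',\gamma'})\vee\bigvee_{b,\gamma}(\mathsf{Claim}_{1-b}\wedge\mathsf{LoO}_{b,\gamma}),\\
B&=\mathsf{HiO}\vee\bigvee_b(\mathsf{Claim}_{1-b}\wedge\mathsf{LoC}_b).
\end{aligned}
$$

The idea is that challenges make Max send the number above a gap to infinity. Observations check that a gap between bounded and diverging numbers always carries the same letter. Claims announce the parity that such a gap must have. The last part of $B$ protects Max against false claims.

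The property $\mathsf{Fail}$ is expressible in LTL. Each of the others has the form
$$\exists x.\ \Box\Diamond(\theta\wedge\Diamond_{\le x}\mathit{stop}).$$
Here $\mathit{stop}$ labels the vertices that follow loops, and the LTL formula $\theta$ selects the positions that precede the relevant loops. To evaluate $\theta$, one inspects the labels of the current cell. For lows, one also uses an until to find the next cell with the same head in the round. Hence $A=\exists x.\varphi$ and $B=\exists x.\psi$ for formulas that depend only on $\Gamma$.

**Proposition 2.** *If the instance has a solution, Max has a winning strategy.*

*Proof.* Let $w_0w_1\cdots$ be a solution. At index $i$, Max selects $w_i$ and plays $1+i+r$, where $r$ counts the challenges made so far on gaps of index less than $i$. Then $\mathsf{Fail}$ is false.

Let $p$ be the least index at which gaps are challenged infinitely often, with $p=\infty$ if there is none. The numbers at each index $i\le p$ are bounded, and those at each index $i>p$ do not recur. Moreover, the number $k$ occurs only at indices below $k$. Consequently:

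> The numbers of a set of cells recur if and only if, for some $i\le p$, the set contains infinitely many cells of index $i$.

In particular, $\mathsf{HiC}$ is false by the choice of $p$.

Assume that $B$ is false. Since $\mathsf{HiO}$ is false, gaps of each index $i<p$ are observed only finitely often. Thus $\mathsf{LoO}_{b,\gamma}$ can hold only if $p$ is finite, $b=p\bmod2$ and $\gamma=w_p$. In that case $\mathsf{LoC}_b$ holds, so $\mathsf{Claim}_{1-b}$ is false. Every disjunct of $A$ is therefore false. ∎

**Proposition 3.** *If the instance has no solution, Min has a winning strategy.*

*Proof.* Take $N$ as above. At the start of a round, let $u\in\Gamma^N$ consist of the letters most recently seen at indices $0,\dots,N-1$; initially $u$ is arbitrary. Min follows the schedule of $u$. He then advances both heads up to index $N$ and ends the round.

His other decisions depend on *alarms*, numbered $0,\dots,2N$. Let $c_a$ count the alarms with number less than $a$ raised by earlier cells. A cell of index $i$ raises

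- alarm $2i$ if its number is less than $c_{2i}$;
- alarm $2i+1$, for $i<N$, if its number exceeds all earlier numbers at index $i$, or its letter differs from that of the previous cell of index $i$.

Alarm $0$ is never raised. Min acts as follows.

- He challenges a gap if its upper cell raises an even alarm and its lower cell did not.
- At alarm $2i+1$, he makes a claim with bit $i\bmod2$ and number $1+c_{2i+1}$.
- He observes a gap if its high exceeds the highs of all previously observed gaps with the same index and letter.

If $\mathsf{Fail}$ holds, there are finitely many cells. Then $B$ is false and Min wins. So assume that $\mathsf{Fail}$ is false, in which case there are infinitely many rounds.

There are finitely many pairs of an index and a letter, so the observation rule makes $\mathsf{HiO}$ false. The rule also ensures that gaps with a given index and letter are observed infinitely often whenever their highs are unbounded.

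Some alarm is raised infinitely often. Otherwise the letters at indices below $N$ would eventually be constant, and the schedule would produce a bad reading. Let $a$ be the least such alarm. Then $c_{a'}$ is eventually constant for $a'\le a$ and tends to infinity for $a'>a$. Hence $\mathsf{Claim}_b$ holds exactly if $a=2j+1$ with $j\equiv b\pmod2$.

*Case $a=2j$.* No $\mathsf{Claim}_b$ holds, so $B$ is false. We have $j\ge1$, and alarm $2j-2$ is raised finitely often. Thus all but finitely many occurrences of alarm $a$ cause a challenge. The highs of these challenges are less than $c_a$, which is bounded. So $\mathsf{HiC}$ holds and Min wins.

*Case $a=2j+1$.* Gaps of index $i<j$ are challenged finitely often, since this requires alarm $2i+2<a$. A challenged gap of index $i>j$ has a low of at least $c_{2i}$, evaluated at its lower cell, and $c_{2i}$ tends to infinity. Thus $\mathsf{LoC}_b$ can hold only for $b\equiv j$, and $B$ is false. To show $A$, we distinguish three possibilities.

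1. The numbers at index $j+1$ recur. Since $c_{2j+2}\to\infty$, infinitely many cells with one fixed number raise alarm $2j+2$. Alarm $2j$ is raised finitely often, so $\mathsf{HiC}$ holds.
2. The numbers at index $j$ are unbounded. Then $j\ge1$. The numbers at index $j-1$ are bounded, as alarm $2j-1$ is raised finitely often. Gaps of index $j-1$ are observed infinitely often, so $\mathsf{LoO}_{b,\gamma}$ holds for $b\equiv j-1$ and some $\gamma$. Also $\mathsf{Claim}_{1-b}$ holds.
3. The numbers at index $j$ are bounded and those at index $j+1$ tend to infinity. Since alarm $a$ is raised infinitely often, two different letters occur infinitely often at index $j$. Gaps of index $j$ with either letter are observed infinitely often. So two different properties $\mathsf{LoO}$ hold.

In each case $A$ holds and Min wins. ∎

Propositions 2 and 3 prove Theorem 1.

The recurrence quantifier $\mathsf RX.\chi(X)$ states that, for some $k$, infinitely many sets $X$ of size $k$ satisfy $\chi$ [7].

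**Corollary 1.** *Games on finite arenas with objectives in weak MSO with the recurrence quantifier are undecidable. So is satisfiability on infinite trees for weak MSO with path quantifiers and the recurrence quantifier.*

*Proof.* Each recurrence property in the table is $\mathsf RX.\chi(X)$, where $\chi$ says in first-order logic that $X$ is the set of positions of one relevant loop. This proves the first claim. For the second, proceed as in [3, Example 2]. A formula states that the tree encodes a strategy of Max and that every infinite path satisfies the objective, with quantifiers relativised to that path. ∎

## 4 Qualitative Analysis

We now turn to objectives given by B-automata. We first replace boundedness by regular conditions on additional moves, called declarations. We then remove the random vertices.

*Profiles.* Fix a B-automaton with states $Q$ and counters $C$. A *label* is an element of $\Lambda=\{0,1,2\}^C\times\{0,1\}$. For a counter, $0$, $1$ and $2$ mean no action, increment and reset. The last component is the flag. Labels are multiplied by componentwise maximum. A label is *clean* if no counter component is $1$.

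A *profile* is a subset of $Q\times\Lambda\times Q$. Profiles form a finite semigroup $M$ under
$$ab=\{(p,\lambda\mu,q):(p,\lambda,z)\in a,\ (z,\mu,q)\in b\text{ for some }z\}.$$
Write $[u]$ for the product of a word $u\in M^+$.

A *path* over a word of profiles selects one triple from each letter, with matching states. A finite path *realises* the triple formed by its first state, the product of its labels and its last state. The *cost* of a path is the supremum of the number of increments of a counter in a stretch without a reset of that counter. We use the following observation.

> (†) If every triple of a path of cost at most $n$ is replaced by a path of cost at most $c$ that realises it, the result has cost at most $(n+2)c$.

Indeed, a reset-free stretch meets at most two pieces partially, and at most $n$ of the pieces inside it contain an increment.

Let $\mathcal U_n$ consist of the infinite words over $M$ with a suffix that carries a path of cost at most $n$ with infinitely many flags. Put $\mathcal U=\bigcup_n\mathcal U_n$. Define $\mathcal U_{\rm rel}$ in the same way, but replace the cost bound by the requirement that every counter incremented infinitely often is reset infinitely often. Then $\mathcal U\subseteq\mathcal U_{\rm rel}$, and $\mathcal U_{\rm rel}$ is $\omega$-regular.

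Take the product of an arena with the subset construction of the automaton. Label each vertex by the profile of those transitions that read its letter from a currently reachable state. A play from the initial vertex is accepted exactly if its word of profiles lies in $\mathcal U$. We may thus work with profile-labelled arenas, on which the objective is prefix-independent.

*Stabilisation.* For an idempotent $e\in M$, put
$$e^\sharp=\{(p,\lambda_1\lambda_2\lambda_3,q):(p,\lambda_1,z),(z,\lambda_2,z),(z,\lambda_3,q)\in e\text{ for some }z,\ \lambda_2\text{ clean}\}.$$
Recall that two elements are in the same $\mathcal J$-class if they generate the same two-sided ideal. Enumerate the classes as $J_1,\dots,J_k$ so that each $I_i=J_i\cup\dots\cup J_k$ is an ideal. A class is *stable* if all its idempotents satisfy $e^\sharp=e$, and *unstable* otherwise. The last class $J_k=\{\varnothing\}$ is stable.

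A profile $b\subseteq[u]$ is *$n$-honest for $u$* if it contains every triple realised over $u$ at cost at most $n$.

**Proposition 4.** *There are a constant $c$ and a non-decreasing function $K\ge1$ with the following properties, for all $i$ and all $u\in I_i^+$ with $[u]\in J_i$.*

*(a) If $J_i$ is stable, every triple of $[u]$ is realised over $u$ at cost at most $c$.*

*(b) If $J_i$ is unstable and $|u|\ge K(n)$, some $b\in I_{i+1}$ is $n$-honest for $u$.*

*Proof.* The proof is given in Appendix A. ∎

*The cascade.* An infinite word over $M$ is processed by $k$ stages. Stage $1$ reads the input. Stage $i$ reads letters from $I_i$, groups them into *blocks*, and passes one letter of $I_{i+1}$ to the next stage for each finished block. After it reads a letter, let $u$ be its current block.

- If $[u]\notin J_i$, the block ends and the stage writes $[u]$.
- If $[u]\in J_i$ and $J_i$ is unstable, a designated player may make a *declaration*. He ends the block and writes any $b\in I_{i+1}$ with $b\subseteq[u]$. The choice $b=\varnothing$ is always available.
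- Otherwise, or if he declines, the block continues.

A stage only needs to store $[u]$, so the cascade has finitely many states. We call stage $i$ stable if $J_i$ is.

The *final stage* of a run is the last one that reads infinitely many letters. The run is *fair* if this stage is stable. It is *accepting* if the word read by this stage is in $\mathcal U_{\rm rel}$. Both conditions are $\omega$-regular and prefix-independent.

**Proposition 5.** *Consider a run of the cascade on $w$.*

*(a) If it is accepting and the blocks of unstable stages have bounded length, then $w\in\mathcal U$.*

*(b) If $w\in\mathcal U_n$ and all but finitely many declarations are $n$-honest, then it is accepting.*

*Proof.* (a) The final stage $i$ has an infinite block, so it is stable. All finite factors of this block have their product in $J_i$, because $I_{i+1}$ is an ideal. A suffix of a path witnessing $\mathcal U_{\rm rel}$ lies in this block and can be cut into pieces with clean, flagged labels. By Proposition 4(a), each piece can be replaced by one of cost at most $c$ that realises the same triple. By (†), the word read by stage $i$ is in $\mathcal U$.

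Now consider an earlier stage. Every triple of a written letter is realised over its block at uniformly bounded cost. For unstable stages this follows from the length bound. For stable stages, Proposition 4(a) applied to the block without its last letter gives the bound $c+1$. By (†), membership in $\mathcal U$ passes from the output of each stage to its input.

(b) Take a path witnessing that the input of a stage before the final one is in $\mathcal U_n$. On all sufficiently late blocks, the triple that it realises belongs to the written letter. These triples form a path of cost at most $n$ with infinitely many flags. By induction, the final stage reads a word in $\mathcal U_n\subseteq\mathcal U_{\rm rel}$. ∎

*The algorithm.* Let every vertex $v$ of an arena carry two profiles $\alpha(v)$ and $\beta(v)$, possibly from different semigroups. Let $A$ and $A_n$ be the sets of plays whose $\alpha$-word is in $\mathcal U$ and $\mathcal U_n$, respectively. Let $B$ be the set of plays whose $\beta$-word is in $\mathcal U$.

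**Proposition 6.** *There is an algorithm that, given such an arena, returns a true statement among the following two.*

*(i) From some vertex, Max can ensure $A\setminus B$ with probability one.*

*(ii) For every $n$ and from every vertex, Min can ensure that $A_n\setminus B$ has probability zero.*

*Proof.* We build a finite game $H$ without randomness. Along a play, one cascade reads the $\alpha$-profiles, with Max declaring. A second reads the $\beta$-profiles, with Min declaring. A deterministic parity automaton checks that the first run is accepting and the second is not. It emits one priority in $\{2,\dots,2d\}$ per move of the arena, and accepts if the greatest priority emitted infinitely often is even.

Random vertices are replaced by a gadget as in [11]. Max names an odd number $r\le2d+1$. Min then has two options.

- He *yields*: Max selects the successor, and priority $r$ is emitted.
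- If $r<2d+1$, he may select the successor himself, and priority $r+1$ is emitted.

The *top priority* of a play is the greatest priority emitted infinitely often by the automaton or the gadgets. Max wins $H$ if
$$\text{the }\alpha\text{-run is fair}\ \wedge\ (\text{the }\beta\text{-run is fair}\to\text{the top priority is even}).$$
This condition is $\omega$-regular. So the winner is computable and has a finite-memory winning strategy [8]. We return (i) if Max wins $H$ from the initial position of some vertex, and (ii) otherwise.

**Simulating $H$.** The winner of $H$ follows his strategy in the real arena. He copies the moves of his opponent and invents the opponent's declarations. At a random vertex he determines a *favourite* successor and a *level* $m$ of his own parity.

- If Max is the winner and names $r<2d+1$, the level is $r+1$. The favourite is the successor that he would select.
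- If Min is the winner, the level is the least number $m$ on which he yields. For $m\ge3$, the favourite is the successor that he selects on $m-2$. For $m=1$, he records every outcome with priority $1$. This never affects the top priority, and we do not count it as a level.

In both cases it is consistent with his strategy to record the favourite with priority $m-1$, and any other outcome with priority $m$. We call the latter a *bonus of level $m$*.

A *streak* is a sequence of consecutive uses of one level in which the favourite is always drawn. The probability of the favourite is bounded away from zero. Hence, almost surely, each level used infinitely often has arbitrarily long streaks arbitrarily late. We consider only plays with this property.

Let $n_m$ count the priorities at least $m$ emitted so far, excluding bonuses of level $m$. For either winner we shall prove:

> (∗) If level $m$ is used infinitely often, then $n_m\to\infty$.

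By (∗), the top priority cannot be due to bonuses alone. So if it has the parity of the simulating player, it is also the greatest priority that the automaton emits infinitely often.

**Min wins from all initial positions.** Fix $n$. Min pretends that Max makes an $n$-honest declaration whenever a block of an unstable stage reaches length $K(n)$. This is possible by Proposition 4(b), and it needs finite memory. Together with the strategy of Min, it gives a finite graph in which every infinite path has a fair $\alpha$-run.

Since Min wins, every such path has a fair $\beta$-run and an odd top priority. Blocks of unstable $\beta$-stages have bounded length, for otherwise a cycle that reads a letter within one block would give an unfair run.

A sufficiently long streak of level $m$ contains a cycle with priority $m-1$ and no bonus of level $m$. The greatest priority on this cycle is odd, hence at least $m$. This proves (∗).

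Thus, almost surely, the parity automaton rejects. If such a play is in $A_n$, its $\alpha$-run is accepting by Proposition 5(b). Its $\beta$-run is then accepting too, and the play is in $B$ by Proposition 5(a). This proves (ii).

**Max wins from some initial position.** Consider the finite graph of positions and memory states reachable under his strategy. Every infinite path has a fair $\alpha$-run. As above, blocks of unstable $\alpha$-stages therefore have bounded length.

Choose a bottom strongly connected component. A play that uses all its edges infinitely often has a fair $\beta$-run, because Min can end the block whenever an unstable stage reads a letter. Its top priority is thus even, so Max never names $2d+1$ in the component. Max starts the simulation there, imagining a finite history that leads to it. This history does not affect membership in $A\setminus B$.

He invents declarations as follows. The *bound* of the current block of an unstable $\beta$-stage is the minimum of

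- the number of blocks that this stage has finished, and
- the current values $n_m$ for all levels $m$ used since it last finished a block.

Whenever a declaration is possible, the bound is $n$ and the block has length at least $K(n)$, Max pretends that Min makes an $n$-honest declaration. The first term of the minimum is constant during a block. So the $\beta$-run is fair, and the top priority is even.

Suppose that (∗) fails, so that level $m$ is used infinitely often while $n_m$ eventually equals some $n$. During a late streak of level $m$, no priority exceeds $m-1$. Colour each pair $t<t'$ of uses in the streak by two data: the node of the graph at time $t$, and the highest-numbered $\beta$-stage that reads a letter between $t$ and $t'$. For a long streak, Ramsey's theorem gives uses $t_1<\dots<t_{K(n)+2}$ whose pairs all have one colour. Let $i$ be its stage.

During this period, stage $i$ reads more than $K(n)$ letters and writes none. If it were unstable, its bound would be at most $n$ and its block would have ended. So it is stable. The play from $t_1$ to $t_2$ is a cycle. Repeating it gives a fair $\beta$-run with odd top priority $m-1$, although Max follows a winning strategy. This contradiction proves (∗).

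Thus, almost surely, the $\alpha$-run is accepting and the $\beta$-run is not. The play is in $A$ by Proposition 5(a).

Levels used finitely often affect only finitely many blocks. By (∗), the bounds at which declarations are made therefore tend to infinity, if there are infinitely many declarations. So for each $n$, all but finitely many $\beta$-declarations are $n$-honest. By Proposition 5(b), the play is not in $B$. This proves (i). ∎

## 5 The Decidable Fragments

In statement (ii), the strategy of Min may depend on $n$. This dependence disappears if $A$ uses no counters or if Min has no choices.

**Theorem 2.** *The value is rational and computable in each of the following cases.*

1. *The arena is a finite turn-based stochastic game, and the objective is the language of a B-automaton or its complement. This covers $\exists x.\varphi$ and $\neg\exists x.\varphi$ for $\varphi\in$ pLTL$_\Diamond$, and all $\omega B$- and $\omega S$-regular languages.*
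2. *The arena is a finite MDP, and the objective is a Boolean combination of such languages.*

*Proof.* Write the objective as $W=\bigcup_j(A_j\setminus B_j)$, with B-automata for all $A_j$ and $B_j$. In case 1, exchange the players if necessary, so that there is one disjunct and $A_1$ is the set of all plays, given without counters. Pass to the profile-labelled arena $G$.

Apply Proposition 6 to each disjunct. If some answer is (i), Max wins $W$ almost surely from some vertex. If all answers are (ii), Min can hold $W$ to probability zero from every vertex. In case 1 this is because all paths for $A_1$ have cost $0$. In case 2, Min has only one strategy, and $W$ is a countable union of null sets.

This *test* remains available after deleting edges of player vertices, and after turning vertices into *losing sinks*. A losing sink is a self-loop whose profiles for all $A_j$ are empty.

Call a vector $y$ of numbers in $[0,1]$ *balanced* if $y(v)$ is the maximum, minimum or expectation of $y$ over the successors of $v$, according to whether $v$ belongs to Max, belongs to Min or is random. As $W$ is prefix-independent, $\operatorname{val}$ is balanced.

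A random vertex is a *boundary vertex* if some successor has a different $y$-value. For balanced $y$, form $G_y$ by deleting all edges of player vertices that change $y$. Then turn all boundary vertices and all vertices with $y=1$ into losing sinks. Call $y$ *certified* if the test on $G_y$ answers in favour of Min.

*(a) If $y$ is certified, then $\operatorname{val}\le y$.* In $G$, Min follows his strategy for $G_y$. He restarts it whenever Max uses a deleted edge or the play leaves a vertex that is a sink of $G_y$. At such vertices he takes edges that preserve $y$.

Along the play, $y$ is a supermartingale with finitely many values. Almost surely it is eventually constant, and boundary vertices are visited finitely often. If its limit is less than $1$, there is a last restart, and on this event $W$ has probability zero. From $v$, the limit is $1$ with probability at most $y(v)$.

*(b) The vector $\operatorname{val}$ is certified.* Otherwise Max wins $G_{\operatorname{val}}$ almost surely from some $v$, and so avoids the sinks. In particular $\operatorname{val}(v)<1$. In $G$, he follows this strategy until Min takes a deleted edge. Such an edge leads to a strictly greater value, and Max then switches to a nearly optimal strategy. As there are finitely many values, this guarantees more than $\operatorname{val}(v)$, a contradiction.

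*(c) Every value $q$ with $0<q<1$ that occurs is taken at a boundary vertex.* Otherwise, start at a vertex of value $q$. By (b), Min holds $W$ to probability zero unless Max takes a deleted edge. That edge leads to a strictly smaller value, and Min then switches to a nearly optimal strategy. He thereby guarantees less than $q$, a contradiction.

Partition the vertices by their values. In each class with value strictly between $0$ and $1$, choose a boundary vertex. Consider the linear system stating that $y$ is constant on classes, is $0$ and $1$ on the classes with these values, and equals its expectation at each chosen vertex.

The vector $\operatorname{val}$ solves this system. Each chosen vertex has a successor in a class of greater value. The induced Markov chain on the classes is therefore absorbing, and the solution is unique and rational.

There are finitely many systems of this form. Compute all their unique solutions, and keep those that are balanced and certified. By (a) and (b), the least vector kept is $\operatorname{val}$. ∎

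Combining Theorems 1 and 2 classifies all Boolean connectives. A Boolean function is *antitone* if its negation is monotone.

**Theorem 3.** *Fix a Boolean function $f$ of $k$ arguments. The values of finite turn-based stochastic games with objectives $f(\exists x.\varphi_1,\dots,\exists x.\varphi_k)$, where $\varphi_1,\dots,\varphi_k\in$ pLTL$_\Diamond$ are part of the input, are computable if and only if $f$ is monotone or antitone.*

*Proof.* If $f$ is monotone or antitone, the objective is one quantified formula or its negation, and Theorem 2 applies.

Otherwise $f$ increases on one comparable pair of arguments and decreases on another. One of these pairs gives Boolean vectors $\mathbf 0<\mathbf a<\mathbf b$ with $f(\mathbf 0)=f(\mathbf b)\ne f(\mathbf a)$. Take $\varphi,\psi$ from Theorem 1. Let $\varphi_i$ be $\varphi$ if $a_i=1$, be $\varphi\wedge\psi$ if $a_i<b_i$, and be false otherwise. The objective is then the implication of Theorem 1 or its negation. In the latter case, exchange the players. ∎

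**Corollary 2.** *Given an $\omega B$- or $\omega S$-regular language $L$, it is decidable whether some labelled infinite binary tree has all its branches in $L$. Branches may be read together with their directions.*

*Proof.* Let Max select labels and Min select directions, with objective $L$. The required trees are the pure winning strategies of Max. One exists exactly if the value is $1$, which is decidable by Theorem 2. ∎

## 6 Concluding Remarks

We studied monotone parametric LTL with deadlines quantified per path. On finite turn-based stochastic games, values are computable when all quantifiers have the same polarity, while one implication already makes the problem undecidable. The opponent is essential for this, since all Boolean combinations can be solved on MDPs.

We have not determined the complexity of the decidable cases. Our algorithms also do not cover concurrent games, or quantifiers nested under temporal operators.

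## References

1. R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for "model measuring". *ACM Trans. Comput. Log.* 2(3), 2001.
2. M. Bojańczyk. Weak MSO with the unbounding quantifier. *Theory Comput. Syst.* 48(3), 2011. Section numbers refer to arXiv:0902.1042.
3. M. Bojańczyk. Weak MSO+U with path quantifiers over infinite trees. *ICALP*, 2014. arXiv:1404.7278.
4. M. Bojańczyk. Star height via games. *LICS*, 2015.
5. M. Bojańczyk, T. Colcombet. Bounds in ω-regularity. *LICS*, 2006.
6. M. Bojańczyk, P. Parys, S. Toruńczyk. The MSO+U theory of (ℕ,<) is undecidable. *STACS*, 2016.
7. M. Bojańczyk, S. Toruńczyk. Deterministic automata and extensions of weak MSO. *FSTTCS*, 2009.
8. J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. Amer. Math. Soc.* 138, 1969.
9. S. Chakraborty, J.-P. Katoen. Parametric LTL on Markov chains. *IFIP TCS*, 2014. arXiv:1406.6683.
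10. K. Chatterjee, T. A. Henzinger, F. Horn. Stochastic games with finitary objectives. *MFCS*, 2009.
11. K. Chatterjee, M. Jurdziński, T. A. Henzinger. Simple stochastic parity games. *CSL*, 2003.
12. K. Chatterjee, N. Piterman. Combinations of qualitative winning for stochastic parity games. *CONCUR*, 2019.
13. T. Colcombet. The theory of stabilisation monoids and regular cost functions. *ICALP*, 2009.
14. N. Fijalkow, M. Zimmermann. Parity and Streett games with costs. *Log. Methods Comput. Sci.* 10(2), 2014.
15. H. Gimbert, F. Horn. Solving simple stochastic tail games. *SODA*, 2010.
16. V. Halava, T. Harju. Undecidability of infinite Post correspondence problem for instances of size 9. *RAIRO Theor. Inform. Appl.* 40(4), 2006.
17. D. Kirsten. Distance desert automata and the star height problem. *RAIRO Theor. Inform. Appl.* 39(3), 2005.
18. O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods Syst. Des.* 34(2), 2009.
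19. A. Maitra, W. Sudderth. Finitely additive stochastic games with Borel measurable payoffs. *Int. J. Game Theory* 27, 1998.
20. D. A. Martin. The determinacy of Blackwell games. *J. Symb. Log.* 63(4), 1998.
21. I. Simon. Factorization forests of finite height. *Theor. Comput. Sci.* 72, 1990.
22. M. Zimmermann. Optimal bounds in parametric LTL games. *Theor. Comput. Sci.* 493, 2013.

## Appendix A

*Proof of Proposition 4.* The arguments adapt those used for limitedness [13,17]. Since $I_i$ and $I_{i+1}$ are ideals, every non-empty factor of $u$ has its product in $J_i$.

(a) By Simon's theorem [21], $u$ has a factorisation tree whose height is bounded in terms of $M$ alone. Each inner node has either two children, or at least three children with one common idempotent product $e$. We show that every triple in the product of a node of height $h$ is realised at cost at most $4^h$. This is clear for leaves.

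At a binary node, the triple is realised by a path of length two over the products of the children. At any other node we have $e=e^\sharp$. The triple is then realised by a path with labels $\lambda_1,\lambda_2,\dots,\lambda_2,\lambda_3$, where $\lambda_2$ is clean. In both cases the path has cost at most $2$, and (†) completes the induction.

(b) We use two standard facts about idempotents $e,f$ in one $\mathcal J$-class of a finite semigroup. First, $e=st$ and $f=ts$ for some $s,t$. Second, if $f=ef=fe$, then $f=e$.

*All idempotents $e$ of an unstable class satisfy $e^\sharp\ne e$.* It suffices to show that $f^\sharp=f$ implies $e^\sharp=e$ when $e=st$ and $f=ts$. In this situation $e=sft=sf^\sharp t$. A triple of $e$ is therefore a product of triples
$$(p,\lambda_1,z')\in sf,\qquad(z',\lambda_2,z')\in f,\qquad(z',\lambda_3,q)\in ft,$$
with $\lambda_2$ clean. Split the middle one into $(z',\mu,z)\in t$ and $(z,\nu,z')\in s$. Then $(p,\lambda_1\mu,z)$, $(z,\nu\mu,z)$ and $(z,\nu\lambda_3,q)$ all lie in $e$. Multiplication of labels is commutative and idempotent, so $\nu\mu=\lambda_2$ and their product is the original triple. Hence $e\subseteq e^\sharp$. The converse inclusion always holds.

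*If $e^\sharp\ne e$ and $e\in J_i$, then $e^\sharp\in I_{i+1}$.* Repeating the clean loop gives $e^\sharp\subseteq e^\sharp e^\sharp$. Also $e^\sharp e^\sharp\subseteq ee^\sharp\subseteq e^\sharp$, and likewise on the other side. So $e^\sharp$ is idempotent and $e^\sharp=ee^\sharp=e^\sharp e\in I_i$. By the second fact, it is not in $J_i$.

Now fix $n$. For any prescribed $\ell$, Ramsey's theorem gives every sufficiently long $u$ a factorisation $u=u'u_1\cdots u_\ell u''$ in which all $u_j$ have one idempotent product $e$. Put $b=[u']e^\sharp[u'']$, omitting empty factors. By the two claims, $b\in I_{i+1}$. Clearly $b\subseteq[u]$.

Consider a path over $u$ of cost at most $n$. If $\ell$ is large enough in terms of $n$, Ramsey's theorem gives $n+2$ boundaries between the factors $u_j$ with the following property: the path has the same state at all of them and the same label $\lambda$ between any two. If a counter component of $\lambda$ were $1$, the path would contain $n+1$ increments without a reset. So $\lambda$ is clean. The part of the path over $u_1\cdots u_\ell$ therefore realises a triple of $e^\sharp$, and the whole path realises a triple of $b$. Thus $b$ is $n$-honest. ∎
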